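# Finite Populations Learn Faster Than Their Mean Field

Claude

*Autonomous unpublished manuscript*

## Abstract

In Deterministic Fictitious Play (DFP), each of $N$ agents holds one pure policy and occasionally replaces it by the current exact best response. DFP was proposed as a noisy approximation of its infinite-population limit, Mixed Fictitious Play (MFP). We prove that it can be exponentially faster than that limit. In every zero-sum mean field game with rational transitions, DFP reaches expected exploitability $\varepsilon$ with a number of agents and iterations polynomial in $1/\varepsilon$ and the size of the game. This needs no regularization or exploration, although there are exponentially many pure policies. With the same step size $\alpha$, MFP can stay forever at exploitability of order $1/\log(1/\alpha)$. For every fixed zero-sum game, DFP attains long-run accuracy $O(N^{-1/2})$, and this order is optimal. The polynomial bound fails for general monotone games, but one is recovered for all smooth monotone games when agents redraw their policies in every round.

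## 1 Introduction

**Background.** Fictitious Play is a standard learning method for Mean Field Games (MFGs). Perrin et al. (2020) analyzed it in continuous time under monotonicity and conjectured the rate $k^{-1/2}$ after $k$ discrete iterations. The conjecture already fails in zero-sum games, where the rate can be $k^{-1/q}$ for any integer $q\ge 2$ (Abernethy et al., 2026).

Anonymous (2026) argue that a diverse population of deterministic agents can replace individual randomization, and they introduce MFP and DFP for this purpose. They prove convergence of MFP in continuous time. For DFP they show that one step equals an MFP step plus centred noise, and they support convergence by experiments. Any analysis that treats this noise as an error inherits the slow rates of MFP. We show that the noise removes them.

**Research Questions.**

- **RQ1: Efficiency.** Can deterministic agents who only adopt exact best responses learn an equilibrium in polynomial time?
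- **RQ2: Accuracy.** How close to equilibrium do $N$ such agents get?
- **RQ3: Scope.** Is a finite population needed, and is monotonicity enough?

**Contributions.**

1. **Polynomial-Time Learning:** DFP solves zero-sum MFGs in polynomial time from any initial population (Theorem 1).
2. **Sharp Accuracy:** Its long-run exploitability is $O(N^{-1/2})$ in every zero-sum game, with no genericity assumption and no logarithmic loss (Theorem 2).
3. **Separations:** The polynomial guarantee fails for the infinite population. It also fails for DFP in general monotone games (Theorem 3).
4. **All Smooth Monotone Games:** Resampling the agents gives a polynomial guarantee, and the rate $k^{-1/2}$ up to a logarithm (Theorem 4).

## 2 Related Work

**Rates of Fictitious Play.** Robinson (1951) proved convergence in zero-sum games, with an exponent that deteriorates with the number of strategies. Karlin's conjectured rate $k^{-1/2}$ was refuted by Daskalakis & Pan (2014) using adversarial ties, and by Wang (2025) and Abernethy et al. (2026) without them. Hough (2026) proves convergence for monotone operators. Under strong monotonicity, Harks & Prochno (2027) obtain polynomial bounds for randomly perturbed instances with fixed condition number. They also report slow worst-case rates in high dimension. Our instances are not perturbed.

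**Finite Populations and Noise.** Stochastic evolution is usually studied through its mean dynamics (Benaïm & Weibull, 2003), often with payoff shocks that smooth the best response (Hofbauer & Sandholm, 2007). Fresh sampling has a similar smoothing effect (Lambert et al., 2005; Li & Tewari, 2018), and Theorem 4 belongs to that tradition. In DFP, by contrast, the best response is a deterministic, discontinuous function of the population. We know of no earlier polynomial bound for this process in general zero-sum games.

**Borrowed Techniques.** The Hamiltonian structure of continuous-time zero-sum Fictitious Play is studied by van Strien (2009). Deriving regularity from entropy production follows Guo et al. (1988), and the monotonicity of entropy increments is from Kaimanovich & Vershik (1983). We use barycentric spanners (Awerbuch & Kleinberg, 2008) and the log-determinant potential of linear bandits (Abbasi-Yadkori et al., 2011). Cycles on roots of unity serve as counterexamples in Goujaud et al. (2023).

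## 3 Mean Field Games: From Infinite to Finite Populations

*Notation:* The horizon is $T$, the state and action spaces $\mathcal X,\mathcal U$ are finite, and $d:=T|\mathcal X|$. We write $H$ for Shannon entropy and $I$ for mutual information, and take $N\ge3$. Constants $c,C>0$ may change from line to line. All proofs are in the Appendix.

### 3.1 Monotone and Zero-Sum MFGs

The initial law is $\mu_0$. As in Proposition 2 of Anonymous (2026), the transition kernel $p$ does not depend on the mean field. The reward is $c_t(x,u)+f_t(x,\mu_t)$.

Number the pure policies $1,\dots,K$, identifying policies that agree at all state-time pairs they reach. Policy $i$ has a flow of state distributions $z^i\in\mathbb R^d$ and an expected total $c$-reward $c^i$. For a mixed strategy $\sigma$, put $\mu^\sigma=\sum_i\sigma_iz^i$ and $c^\sigma=\sum_i\sigma_ic^i$. The objective and the exploitability are
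$$J(i,\mu)=c^i+\langle z^i,f(\mu)\rangle,\qquad \mathcal E(\sigma)=\max_iJ(i,\mu^\sigma)-\sum_i\sigma_iJ(i,\mu^\sigma).$$

**Definition 1.** *The game is* monotone *if $\langle\mu-\mu',f(\mu)-f(\mu')\rangle\le0$ for all flows $\mu,\mu'$. It is* zero-sum *if $f(\mu)=M\mu$ with $M^\top=-M$.*

The individual rewards $c_t$ are arbitrary in both cases. Zero-sum MFGs include Rock-Paper-Scissors, two-team pursuit games with control costs, and all zero-sum matrix games. For a zero-sum MFG,
$$\mathcal E(\sigma)=\max_i(A\sigma)_i,\qquad A_{ij}:=c^i-c^j+\langle z^i,Mz^j\rangle=-A_{ji}.$$
We scale the rewards so that $|A_{ij}|\le1$.

### 3.2 Learning Dynamics

Best responses are computed by backward induction, with ties broken by a fixed order on actions. In round $k$, let $b_k$ be the best response to $\mu^{\sigma_k}$.

- **MFP:** $\sigma_{k+1}=(1-\alpha_k)\sigma_k+\alpha_k\delta_{b_k}$.
- **DFP:** $\sigma_k$ is the empirical distribution of the policies of $N$ agents. Each agent independently switches to $b_k$ with probability $\alpha_k$.

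This is DFP as formalized in Appendix A.6 of Anonymous (2026).

### 3.3 Best Responses Lose No Information

For a zero-sum game and $X\in\mathbb R^d$, let $b(X)$ be the policy selected by backward induction in
$$g(X):=\max_i\,\big(Nc^i+\langle z^i,MX\rangle\big).$$
A population with policy counts $n$ has $X=\sum_in_iz^i$, and we also write $b(n)$ for its best response.

**Lemma 1** (Injectivity). *For every $B\ge0$, the maps $X\mapsto X+Bz^{b(X)}$ and $n\mapsto n+Be_{b(n)}$ are injective.*

This lemma drives the analysis. Exploitability decays in expectation, except for overshoots when the best response changes. Adding best responses cannot lower the entropy of the population's law. Removing random agents raises that entropy unless the law is already smooth. Since entropy is bounded, the law is smooth most of the time, and overshoots are small on average.

The difficulty is that the population generates its own noise. The noise depends on the whole history, and it is weak or absent along policies that few agents hold.

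## 4 Convergence of Finite-Population Learning

### 4.1 Polynomial Time and Sharp Accuracy

**Theorem 1** (Polynomial-Time Convergence of DFP). *Consider a zero-sum MFG in which all entries of $\mu_0$ and $p$ are multiples of $1/Q$, for an integer $Q$. Run DFP with constant step $\alpha$ from any population. For all $k\ge(\log N)/\alpha$,*
$$\mathbb E\,\mathcal E(\sigma_k)\le C\log N\left(\frac{(\alpha N+\log N)^4\,d^6\log^2(3NQ^T)}{N}\right)^{1/8},$$
*where $C$ is an absolute constant.*

With $\alpha=1/N$, it follows that $\tilde O(d^6T^2\log^2(2Q)/\varepsilon^8)$ agents and best-response computations suffice. The bound does not involve $K$ or $|\mathcal U|$.

**Theorem 2** (Sharp Accuracy of $N$ Agents). *For every zero-sum MFG there is a constant $C_A$ such that DFP satisfies the following from any population.*

1. *For constant $\alpha$ and $k\ge(\log N)/\alpha$,*
$$\frac1k\sum_{s=k}^{2k-1}\mathbb E\,\mathcal E(\sigma_s)\le C_A\frac{1+\alpha N}{\sqrt N},\qquad \mathbb E\,\mathcal E(\sigma_k)\le C_A\frac{(1+\alpha N)\log N}{\sqrt N}.$$
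2. *For $\alpha_s=1/(s+2)$ and $k\ge N$, we have $\mathbb E\,\mathcal E(\sigma_k)\le C_A(\log N)^2/\sqrt N$.*

*Conversely, in Rock-Paper-Scissors, $\mathbb E\,\mathcal E(\sigma_k)\ge c/\sqrt N$ whenever all $\alpha_s\le\frac12$ and $\prod_{s<k}(1-\alpha_s)\le\frac12$.*

For each $q\ge2$, Abernethy et al. (2026, Theorem 1.1) give a skew-symmetric game and an initial action for which MFP with steps $1/(s+2)$ has exploitability $\Theta(k^{-1/q})$. On the same game and with the same steps, DFP with $N=k$ agents achieves $\tilde O(k^{-1/2})$.

### 4.2 Insufficiency of the Mean Field Limit and of Monotonicity

**Theorem 3** (Exponential Separations). *Let $\alpha$ be small enough, and define the integer $q$ by $\frac1{40}<2^q\alpha\le\frac1{20}$. There are two MFGs with $T=2$, $4q+1$ states, $\log Q=O(q)$ and $|J(i,\mu^\sigma)|\le\frac12$, each with a pure initial policy, that behave as follows under the constant step $\alpha$.*

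1. *The first is zero-sum, and MFP has $\mathcal E(\sigma_k)\ge c/q$ for all $k$.*
2. *The second is monotone. For any $N\ge q^{12}/\alpha$, with probability at least $1-2^{-q}$, DFP has $\mathcal E(\sigma_k)\ge c/q$ for all $k\le2^{q^2}$.*

In the first game, Theorem 1 shows that $\lceil1/\alpha\rceil$ agents with the same step reach exploitability $O(q^{5/2}2^{-q/8})$. The second game, with $N=\lceil q^{12}/\alpha\rceil$, shows that "zero-sum" cannot be replaced by "monotone" in Theorem 1. Both games have large action sets, which Theorem 1 allows.

### 4.3 Monotone Games via Resampling

In **Sampled MFP**, $N$ agents draw policies independently from $\sigma_k$ in every round. The policy $b_k$ is the best response to the average of their flows, and $\sigma_{k+1}=(1-\frac1N)\sigma_k+\frac1N\delta_{b_k}$.

**Theorem 4** (Convergence of Sampled MFP). *In every monotone MFG with $f\in C^2$, for all $k\ge N\log N$,*
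$$\mathbb E\,\mathcal E(\sigma_k)\le C_f\sqrt{\log N}\,\min\big\{d\,N^{-1/4},\ \sqrt{K/N}\big\},$$
*where $C_f$ is polynomial in $T$ and in bounds on $c_t,f,Df,D^2f$.*

## 5 Discussion and Conclusion

In zero-sum MFGs, random turnover in a finite population does the work usually assigned to regularization, and passing to the mean field limit loses this effect.

Our results assume exact best responses and transitions that do not depend on the mean field. We do not claim that the exponent $1/8$ is optimal, and we have no polynomial bound on $C_A$. Theorem 3 uses polylogarithmically many revisions per round. Whether DFP with $\alpha\le1/N$ is polynomial in all monotone games remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Abernethy, J. Lazarsfeld, A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
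- Anonymous. Pure, mixed and behavioral strategy learning in mean field games. Submitted to ICLR 2027, 2026.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- M. Benaïm, J. Weibull. Deterministic approximation of stochastic evolution in games. *Econometrica*, 2003.
- C. Daskalakis, Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- M. Guo, G. Papanicolaou, S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.
- T. Harks, J. Prochno. High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. arXiv:2612.49211, 2027.
- J. Hofbauer, W. Sandholm. Evolution in games with randomly disturbed payoffs. *J. Econ. Theory*, 2007.
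- M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- T. Lambert, M. Epelman, R. Smith. A fictitious play approach to large-scale optimization. *Oper. Res.*, 2005.
- Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. *Games Econ. Behav.*, 2018.
- S. Perrin, J. Pérolat, M. Laurière, M. Geist, R. Elie, O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*, 2020.
- J. Robinson. An iterative method of solving a game. *Ann. Math.*, 1951.
- S. van Strien. A new class of Hamiltonian flows with random-walk behavior originating from zero-sum games and fictitious play. arXiv:0906.2058, 2009.
- Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

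## A Appendix: Detailed Proofs

### A.1 Proof of Injectivity (Lemma 1)

Suppose $X+Bz^i=X'+Bz^j$ with $i=b(X)$ and $j=b(X')$. The advantage of $i$ over $j$ at $X$ and the advantage of $j$ over $i$ at $X'$ are both nonnegative. Their sum is
$$\langle z^i-z^j,M(X-X')\rangle=-B\langle z^i-z^j,M(z^i-z^j)\rangle=0.$$
So both policies are optimal at both points.

An optimal policy is greedy at every state it reaches. Suppose inductively that $i$ and $j$ reach the same states at time $t$. At such a state, both of their actions are greedy in both problems, and each is the first greedy action in one problem. The two actions therefore coincide. Hence $i=j$ and $X=X'$. Equality of the updated count vectors implies the equation we started from, so the second map is also injective. ∎

### A.2 Two Lemmas on Self-Generated Noise

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. with law $P$ on $\{z^i\}$ and mean $\bar z$. For an integer $L\ge1$, put
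$$S_m=\sum_{j\le m}(\zeta_j-\bar z),\qquad \mathcal C=\big\{\mathbb E[a(\zeta)(\zeta-\bar z)]:\ |a|\le L,\ \mathbb E\,a(\zeta)^2\le L\big\}.$$
The set $\mathcal C$ is convex and symmetric.

**Lemma 2** (Noise Dominates Small Shifts). *Let $R\ge0$ be convex with $R(0)=0$, let $t\ge1$ be an integer, and let $m=64t^2L$. Then $\sup_{t\mathcal C}R\le\mathbb E R(S_m)$. The same holds with $-S_m$ in place of $S_m$.*

*Proof.* Let $u\in\mathcal C$ be represented by $a$, and let $\epsilon=1/(16tL)$. With independent copies $\zeta_j'$, define the symmetric angles $\vartheta_j=\arcsin\big(\epsilon(a(\zeta_j)-a(\zeta_j'))\big)$. Put $\psi=\frac12(1+\sin\sum_{j\le m}\vartheta_j)\in[0,1]$. Independence gives
$$\mathbb E[\psi S_m]=\tfrac12m\epsilon\,(\mathbb E\cos\vartheta_1)^{m-1}u.$$
Since $\mathbb E\cos\vartheta_1\ge1-2\epsilon^2L=1-\frac1{2m}$, the coefficient of $u$ is at least $t$. Scale $\psi$ down so that $\mathbb E[\psi S_m]=tu$. Then $R(tu)\le\mathbb ER(\psi S_m)\le\mathbb ER(S_m)$. For the last claim, apply this to $R(-\,\cdot)$. ∎

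Work in the span of the $z^i$, and choose among them a basis of maximal volume. By Cramer's rule, every $z^i$ has coordinates in $[-1,1]$ in this basis. Let the measure $\nu_0$ put mass $d$ on each basis vector. For a measure $\nu\ge\nu_0$ on $\{z^i\}$, define
$$\Sigma_\nu=\int zz^\top d\nu,\qquad \ell_\nu(z)=z^\top\Sigma_\nu^{-1}z.$$
Cauchy–Schwarz gives $z^i(z^i)^\top\preceq\Sigma_{\nu_0}$, so $\ell_\nu(z^i)\le1$. Also $\int\ell_\nu\,d\nu\le d$.

**Lemma 3** (Decomposition). *Suppose $(\nu-NP)_+$ has mass at most $2\sqrt N$. Then $z^i-\bar z=u+w$, where $u\in\mathcal C$ and $w$ is a combination of vectors $z^j-\bar z$ whose coefficients have absolute sum at most $N\ell_\nu(z^i)/L+2L/\sqrt N$.*

*Proof.* Write $\ell=\ell_\nu(z^i)$. If $N\ell>L$, take $u=0$. Otherwise let $\gamma(z)=z^\top\Sigma_\nu^{-1}z^i$, so that $\int\gamma z\,d\nu=z^i$ and $\int\gamma^2d\nu=\ell$. All flows have coordinate sum $T$, so $\int\gamma\,d\nu=1$ and
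$$z^i-\bar z=\int\gamma(z)(z-\bar z)\,d\nu.$$
Let $u$ be the contribution of the measure $\min(\nu,NP)$ on the set $\{|\gamma|\le L/N\}$. Its coefficient $a$ satisfies $|a|\le L$ and $\mathbb Ea^2\le N\ell\le L$. The set $\{|\gamma|>L/N\}$ contributes absolute mass at most $N\ell/L$. What remains contributes at most $2L/\sqrt N$. ∎

### A.3 Proof of Polynomial-Time Convergence (Theorem 1)

Put $\bar H=d\log(3NQ^T)$ and $\bar B=\lceil6\alpha N+2\log_2N\rceil$. We may assume that $N$ is large and $\bar B^4d^4\bar H^2\le N$, since otherwise the claim follows from $\mathcal E\le1$. By the Markov property, we may take $k=\lceil(\log N)/\alpha\rceil$.

Let $B_s$ be the number of agents revising in round $s$. Size-biasing and Chernoff's bound give $\mathbb P(B_s>\bar B)\le\alpha N2^{-\bar B}\le\alpha/N$. So all $B_s\le\bar B$, except with probability $2(\log N)/N$. Until Step 5, condition on such a sequence of sizes, and put $V=\sum_{s<k}B_s$. Rounds with $B_s=0$ can be ignored.

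**Step 1: Overshoots.** Define
$$R_X(v)=g(X+v)-g(X)-\langle z^{b(X)},Mv\rangle,\qquad \|w\|=\max_{i,j}\langle z^i-z^j,Mw\rangle.$$
The function $R_X$ is convex, nonnegative and $1$-Lipschitz for this seminorm. Moreover $\|z^i-z^j\|\le4$.

Let $X_s=N\mu^{\sigma_s}$, $v_s=X_{s+1}-X_s$, $G_s=R_{X_s}(v_s)$ and $h_s=N\mathcal E(\sigma_s)=g(X_s)-Nc^{\sigma_s}$. Then $h_{s+1}-h_s=G_s-\sum A_{b_sj}$, where $j$ runs over the old policies of the revising agents. This sum has conditional mean $B_sh_s/N$. Hence
$$\mathbb Eh_k\le N\prod_{s<k}(1-B_s/N)+\sum_{s<k}\mathbb EG_s.\tag{1}$$

The advantage of $b(X_s)$ over $b(X_{s+1})$ at the point $X_{s+1}-tv_s$ is affine in $t$. It equals $-G_s$ at $t=0$ and is nonnegative at $t=1$. It is therefore at least $G_s$ at $t=2$, which gives
$$G_s\le R_{X_{s+1}}(-2v_s).\tag{2}$$

**Step 2: New Directions Are Rare.** Let $\nu$ be $\nu_0$ plus a unit mass at each agent's flow. Process the revising agents of each round in random order. For each one, first add the new flow to $\nu$ and then delete the old one. Let $\ell^+$ and $\ell^-$ be the values of $\ell_\nu$ at these two flows, just before the respective operation.

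We have $\ell^+\le1$. We also have $\ell^-\le\frac12$, because $\Sigma_\nu\succeq2zz^\top$ for the flow $z$ about to be deleted. Thus $\log\det\Sigma_\nu$ changes by
$$\log(1+\ell^+)+\log(1-\ell^-)\ge\ell^+/2-2\ell^-.$$
The deleted agent is uniform among at least $N/2$ agents, so $\mathbb E\ell^-\le2d/N$. Since $\Sigma_{\nu_0}\preceq\Sigma_\nu\preceq(N+2)\Sigma_{\nu_0}$, summing over all revisions gives
$$\mathbb E\sum(\ell^++\ell^-)\le Cd\,(\log N+V/N).\tag{3}$$

**Step 3: Windows.** Generate the revising agents of round $s$ by drawing $B_s$ independent uniform labels. If these are not distinct, use a fresh uniform ordered subset instead.

Divide the rounds into consecutive windows. A window is scheduled to end with the first round that brings its number of revisions to at least $\sqrt N/2$, or with round $k-1$. It therefore has at most $\sqrt N$ revisions. It is cut short after any round in which a drawn label repeats within the window.

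Given the past, a window has a repetition with probability at most $\frac12$. There are at most $2V/\sqrt N+1$ windows without one. So the expected number of windows is at most $4V/\sqrt N+2$. The round containing a repetition has $G_s\le4\bar B$.

Condition on the past at the start of a window. Let $P$ be the empirical law of the agents' flows at that moment. Over the scheduled rounds, define an auxiliary process starting from the true state by
$$Y_{s+1}=Y_s+B_sz^{b(Y_s)}-\sum_{l\le B_s}\zeta_{s,l},$$
where $\zeta_{s,l}$ is the flow that the drawn label held at the start of the window. These flows are i.i.d. with law $P$, and $Y_{s+1}=X_{s+1}$ in all rounds before a repetition.

Throughout the window, $(\nu-NP)_+$ has mass at most $d^2+\sqrt N\le2\sqrt N$. Apply Lemma 3 to each added and deleted flow. By (2), in the rounds before a repetition,
$$G_s\le\sup_{4B_s\mathcal C}R_{Y_{s+1}}+C\sum_{\text{revisions in round }s}\Big(\frac{N(\ell^++\ell^-)}L+\frac L{\sqrt N}\Big).\tag{4}$$
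The supremum is nonnegative, so it suffices to bound its sum over all scheduled rounds.

**Step 4: Entropy.** The displacement of $Y_s$ from its starting point has coordinates in $Q^{-T}\mathbb Z\cap[-N,N]$. Hence the increments $\delta_s=H(Y_{s+1})-H(Y_s)$ sum to at most $\bar H$ over the window.

By Lemma 1, $Z=Y_s+B_sz^{b(Y_s)}$ has the same entropy as $Y_s$. For i.i.d. $\zeta_l\sim P$ independent of $Z$,
$$H\Big(Z-\sum_{l\le j}\zeta_l\Big)-H\Big(Z-\sum_{l<j}\zeta_l\Big)=I\Big(\zeta_1;\,Z-\sum_{l\le j}\zeta_l\Big).$$
By data processing, these terms are nonincreasing in $j$. The first $B_s$ of them sum to $\delta_s$, so every later one is at most $\delta_s/B_s$. For fresh samples and $Y=Y_{s+1}$, this says that $I(\zeta_j;Y-S_j)\le\delta_s/B_s$.

Convexity of $g$ and $\mathbb E\zeta_j=\bar z$ give
$$\mathbb E\big[g(Y-S_j)-g(Y-S_{j-1})\big]\le-\mathbb E\big\langle z^{b(Y-S_j)}-z^1,M(\zeta_j-\bar z)\big\rangle.$$
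The integrand is bounded by $4$, and its mean would vanish if $\zeta_j$ and $Y-S_j$ were independent. By Pinsker's inequality the right side is at most $4\sqrt{2\delta_s/B_s}$. Lemma 2 with $m=1024B_s^2L$ now gives
$$\mathbb E\sup_{4B_s\mathcal C}R_Y\le\mathbb E\,[g(Y-S_m)-g(Y)]\le CLB_s^{3/2}\sqrt{\delta_s}.$$
By Cauchy–Schwarz, the sum over the window is at most $CL\bar BN^{1/4}\bar H^{1/2}$.

**Step 5: Conclusion.** Combine this bound with (1), (3), (4) and the expected number of windows. Then average over the sizes, using $\mathbb EV\le2N\log N$ and $\mathbb E\prod_s(1-B_s/N)=(1-\alpha)^k\le1/N$. We obtain
$$\mathbb E\,\mathcal E(\sigma_k)\le C\log N\,\big(L\bar B\bar H^{1/2}N^{-1/4}+d/L\big).$$
The choice $L=\big\lceil\big(dN^{1/4}/(\bar B\bar H^{1/2})\big)^{1/2}\big\rceil$ yields $C\log N\,(\bar B^4d^4\bar H^2/N)^{1/8}$. ∎

### A.4 Proof of Sharp Accuracy (Theorem 2)

Constants in this subsection depend on $A$, and we may assume $N$ is large. Put $h(y)=\max_i(Ay)_i$ and $|y|=\sum_iy_i$.

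Noise is weak along rare policies. The next lemma shows that a switching surface can be crossed either along common policies, or in a direction that leads to states where only rare policies are optimal. Such states are seldom visited.

**Lemma 4** (Escape Directions). *There are $c_0\in(0,\frac12)$ and a finite set $\mathcal V$ of integer vectors with zero sum such that the following holds. Let $y\in\mathbb Z_{\ge0}^K$ with $|y|\ge N$. Suppose $A_{j'j}\ne0$ and $|(Ay)_j-(Ay)_{j'}|\le4c_0N$. Then there are $v\in\mathcal V$ and $s\ge0$ such that $(Av)_j\ne(Av)_{j'}$, $y_i\ge s$ on the support of $v$, and either*

- *(a) $s\ge c_0N$, or*
- *(b) $s\ge y_j$, and $\max\{(Av)_j,(Av)_{j'}\}>(Av)_i$ whenever $y_i>s$.*

*Proof.* Relabel so that $y_1\ge\dots\ge y_K$, and put $w_i=A_{ji}-A_{j'i}$.

Suppose $w_1\ne0$. For small $c_0$ we have $|\sum_i(w_1-w_i)y_i|\ge|w_1|N/2$. So some $a$ has $w_a\ne w_1$ and $y_a\ge c_0N$. Take $v=e_a-e_1$ and $s=y_a$.

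Suppose $w_1=0$. Let $\omega(x,x')=x^\top Ax'$ and $E_a=\operatorname{span}\{e_i-e_1:i\le a\}$. We claim that whenever $x\in E_j$ and $\omega(x',x)\ne0$, there are $2\le a\le j$ and $u,u'\in E_a$ with
$$\omega(E_{a-1},u)=0,\qquad(\omega(x,u),\omega(x',u))\ne(0,0),\qquad\omega(x-x',u')\ne0.$$

We argue by induction on $j$, the case $j=1$ being vacuous. If some $u\in E_j$ meets the first two conditions with $a=j$, take $u'=x$. Otherwise $\omega(x,\cdot)$ and $\omega(x',\cdot)$ vanish on the common kernel in $E_j$ of the functionals $\omega(e,\cdot)$, $e\in E_{j-1}$. So they agree on $E_j$ with $\omega(\tilde x,\cdot)$ and $\omega(\tilde x',\cdot)$ for some $\tilde x,\tilde x'\in E_{j-1}$. Skew-symmetry gives
$$\omega(\tilde x',\tilde x)=\omega(\tilde x',x)=\omega(x',x)\ne0.$$
The induction hypothesis for $\tilde x,\tilde x'$ proves the claim.

Apply the claim to $x=e_j-e_1$ and $x'=e_{j'}-e_1$, for which $\omega(x',x)=A_{j'j}$. Then $(Au)_i=(Au)_1$ for $i<a$. After a sign change, $\max\{(Au)_j,(Au)_{j'}\}>(Au)_1$. For small $\epsilon>0$, the vector $v=u+\epsilon u'$ has the required properties with $s=y_a$. These properties are open in $E_a$ and invariant under positive scaling, so $v$ can be taken integral. It depends only on the ordering and on $j,j'$, so finitely many vectors suffice. ∎

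Consider one round with $\tau:=1+\alpha N\le\sqrt N$. Let $n$ and $n'$ be the random counts before and after it, and let $b=b(n)$. In Steps 1–3, condition on the number $B$ of revising agents, with $1\le B\le c_0N$. Put
$$\lambda_B=\mathbb E\frac1{n_b+B}\ge\frac1{2N},\qquad\chi_B=\frac{16B^2\lambda_B}N.$$

**Step 1: Entropy Production.** Let $j_1,\dots,j_B$ be the old policies of the revising agents, in random order. Put $y^0=n+Be_b$ and $y^l=y^{l-1}-e_{j_l}$, so that $y^B=n'$. Let $\rho_l$ be the law of $y^l$, and let $N_l=N+B-l$. Note that
$$y^l_b\ge\max(n_b,B)\ge(n_b+B)/2.\tag{5}$$

Compare the law $P_l$ of $(y^{l-1},j_l)$ with the two probability laws
$$P_l^\to(y,j)=\rho_{l-1}(y)\frac{y_j}{N_l+1},\qquad P_l^\leftarrow(y,j)=\rho_l(y-e_j)\frac{y_j}{N_l+K}.$$
Given $y^{l-1}=y$ and $b$, the law of $j_l$ is $(y-Be_b)/(|y|-B)$. Its $\chi^2$-divergence from $y/|y|$ is
$$\frac{B^2(|y|/y_b-1)}{(|y|-B)^2}\le\frac{8B^2}{Ny_b}.$$
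Convexity of relative entropy and (5) give $\mathrm{KL}(P_l\|P_l^\to)\le\chi_B$. Moreover,
$$\kappa_l:=\mathrm{KL}(P_l\|P_l^\leftarrow)=\mathrm{KL}(P_l\|P_l^\to)+H(y^l)-H(y^{l-1})+\log\frac{N_l+K}{N_l+1}.$$
Lemma 1 gives $H(y^0)=H(n)$. With $\kappa=\frac1B\sum_l\kappa_l$ and $\Delta_B=H(y^B)-H(n)$, we obtain
$$B\kappa\le\Delta_B+BK/N+B\chi_B.\tag{6}$$

Fix an $l$ with $\kappa_l\le\kappa$, and let $\phi=\sqrt{\rho_l}$. Relative entropy dominates squared Hellinger distance, so $\sum\big(\sqrt{P_l^\to}-\sqrt{P_l^\leftarrow}\big)^2\le2(\kappa+\chi_B)$. This compares each $\phi(y-e_j)$ with the same multiple of $\sqrt{\rho_{l-1}(y)}$. The triangle inequality then yields
$$D:=\sum_y\sum_{i<j}\min(y_i,y_j)\big(\phi(y-e_i)-\phi(y-e_j)\big)^2\le CN(\kappa+\chi_B).\tag{7}$$

**Step 2: Removals.** Let $i(y)$ be a fixed maximizer in $h(y)$. For each $1\le t\le B$, we have $h(y^t)-h(y^{t-1})\le-A_{i(y^t)j_t}$. Under $P_t^\leftarrow$, this matrix entry has mean at least
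$$\frac{\mathbb Eh(y^t)-K}{N_t+K}\ge\frac{\mathbb Eh(n)}N-\frac{CB}N.$$
Pinsker's inequality and summation over $t$ give
$$\mathbb Eh(n')-\mathbb Eh(y^0)\le-\tfrac BN\,\mathbb Eh(n)+CB^2/N+B\sqrt{2\kappa}.\tag{8}$$

**Step 3: Additions.** We have $h(y^0)-h(n)\le BA_{i(y^0)b}$. We show that for every $\beta\ge\sqrt N$,
$$\mathbb P(A_{i(y^0)b}\ne0)\le CB\,(\beta\lambda_B+D/\beta).\tag{9}$$

Call $j$ *near-optimal* at $y$ if $(Ay)_j\ge h(y)-4B$. Both $b$ and $i(y^0)$ are near-optimal at $y^l$. For a large constant $C_1$, call a point $y$ with $|y|=N_l$ *critical* if it has near-optimal $j,j'$ with $A_{j'j}\ne0$ and $y_j\ge C_1B\beta$. By (5) and Markov's inequality,
$$\mathbb P(y^l_b<C_1B\beta)\le2C_1B\beta\lambda_B.$$
It remains to bound the $\rho_l$-mass of the critical points.

For a critical $y$, take $v,s$ from Lemma 4. Since $C_1\beta\le y_j\le2N$, we have $s\ge\beta$ in both cases. Put $L=\lceil s/\beta\rceil$. Follow the path $y+tv$, $0\le t<2L$, splitting each step in a fixed way into single-agent transfers within the support of $v$. No coordinate moves by more than $s/2$, so every edge of the path has weight at least $s/2$ in $D$. Cauchy–Schwarz along the path, averaged over the endpoints $L\le t<2L$, gives
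$$\rho_l(y)\le\frac{2\beta}s\sum_{t=L}^{2L-1}\rho_l(y+tv)+\frac C\beta D_y,\tag{10}$$
where $D_y$ is the part of $D$ on this path.

Consider an endpoint $y'=y+tv$. In case (a), $1/s\le1/(c_0N)$. In case (b), $t\ge C_1B$, so for large $C_1$ no policy $i$ with $y_i>s$ is near-optimal at $y'$. On the event $y^l=y'$ we then have $y_b\le s$, hence $y'_b\le2s$, hence $n_b+B\le4s$ by (5). In both cases,
$$\frac{\rho_l(y')}s\le C\,\mathbb E\,\frac{\mathbf 1\{y^l=y'\}}{n_b+B}.$$

Fix $(j,j',v)$. Since $(Av)_j\ne(Av)_{j'}$, a line parallel to $v$ contains at most $CB$ lattice points where both $j$ and $j'$ are near-optimal. So when (10) is summed over critical points, each endpoint and each edge is counted at most $CB$ times. This proves (9).

**Step 4: A Free-Energy Inequality.** Take $\beta=\sqrt N(1+B/\tau)$ and put $\pi_B=B(1+B^2/\tau^2)\lambda_B$. Then $B\chi_B\le16\pi_B$ and $B/N\le2\pi_B$. Combining (7)–(9) with $\sqrt{2\kappa}\le\sqrt N\kappa+1/\sqrt N$ gives
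$$\mathbb Eh(n')\le(1-\tfrac BN)\mathbb Eh(n)+\theta\,(B\kappa+\pi_B),\qquad\theta:=C_2\tau\sqrt N.$$
By (6),
$$\mathbb Eh(n')\le(1-\tfrac BN)\mathbb Eh(n)+\theta\,(\Delta_B+C_3\pi_B).\tag{11}$$
This also holds for $B=0$, with $\pi_0=0$. It holds for $B>c_0N$ after enlarging $C_3$, because then $\pi_B\ge cN$, while $h(n')\le N$ and $\Delta_B\ge-K\log(N+1)$.

Now average over $B\sim\mathrm{Bin}(N,\alpha)$. Concavity of entropy gives $\mathbb E\Delta_B\le H(n')-H(n)$. Under the size-biased law $1+\mathrm{Bin}(N-1,\alpha)$, the second moment of $B$ is at most $2\tau^2$. Since $\lambda_B$ decreases in $B$, Chebyshev's association inequality gives $\mathbb E\pi_B\le3\,\mathbb E[B\lambda_B]$.

Let $\Psi(n)=\sum_i\log(n_i+1)$. The additions raise $\Psi$ by at least $B/(2(n_b+B))$. The removals lower each summand by at most $-\log(1-\alpha)\le2\alpha$ in expectation. This follows from Jensen's inequality and
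$$\mathbb E\,\frac{n_i+1}{1+\mathrm{Bin}(n_i,1-\alpha)}\le\frac1{1-\alpha}.$$
Thus $\mathbb E[B\lambda_B]\le2\,\mathbb E[\Psi(n')-\Psi(n)]+4K\alpha$.

Let $n^k=N\sigma_k$, $u_k=\mathbb Eh(n^k)$ and $\mathsf S_k=H(n^k)+6C_3\mathbb E\Psi(n^k)$. Then $0\le\mathsf S_k\le\bar{\mathsf S}:=C\log N$, and we have proved
$$u_{k+1}\le(1-\alpha_k)u_k+\theta_k(\mathsf S_{k+1}-\mathsf S_k+C\alpha_k).\tag{12}$$

**Step 5: Rates.** For nonincreasing steps, $F_k=u_k+\theta_k(\bar{\mathsf S}-\mathsf S_k)\ge u_k$ satisfies
$$F_{k+1}\le(1-\alpha_k)F_k+C\alpha_k\theta_k\log N.$$

Part 1 is trivial if $\tau>\sqrt N$. Otherwise this recursion gives $u_k\le C\theta\log N$ for $k\ge(\log N)/\alpha$. Summing (12) gives
$$\alpha\sum_{s=k}^{2k-1}u_s\le u_k+\theta\bar{\mathsf S}+C\theta\alpha k\le C\theta\alpha k.$$
Dividing by $N$ proves both bounds.

For Part 2, start at $k_0=\lceil2\sqrt N\rceil$, where $F_{k_0}\le CN\log N$. Sum the inequalities $(s+2)F_{s+1}\le(s+1)F_s+C\theta_s\log N$, using $\sum_{s<k}\theta_s\le C\sqrt N(k+N\log k)$. This gives $F_k\le C\sqrt N\log^2N$ for $k\ge N$.

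**Step 6: Lower Bound.** In Rock-Paper-Scissors, let $b$ beat $b-1$. The inequality $(An)_b\ge(An)_{b+1}$ gives $n_b\le2n_{b-1}$, so $n_b\le2N/3$. Write
$$h(n^{s+1})\ge(An^{s+1})_{b_s}=(1-\alpha_s)h(n^s)+\xi_s.$$
Given the past, $\xi_s$ is a sum of at least $N/3$ and at most $N$ independent, signed, centred Bernoulli$(\alpha_s)$ variables. Its conditional variance is at least $\alpha_sN/6$, and its conditional moment generating function is at most $e^{\alpha_sNt^2}$ for $|t|\le1$.

Put $\Gamma_s=\prod_{s<t<k}(1-\alpha_t)$ and $W=\sum_{s<k}\Gamma_s\xi_s$. Then $h(n^k)\ge W_+$, and telescoping gives $\frac38\le\sum_s\alpha_s\Gamma_s^2\le1$. Hence $\mathbb EW^2\ge N/16$. Also $\mathbb Ee^{\pm W/\sqrt N}\le e$, so $\mathbb EW^4\le CN^2$. Hölder's inequality gives $\mathbb EW_+=\frac12\mathbb E|W|\ge c\sqrt N$. ∎

### A.5 Proof of the Separations (Theorem 3)

Identify $\mathbb R^{2q}$ with $\mathbb C^q$, with Euclidean norm $|\cdot|$. Let $\Theta$ be multiplication by $\mathrm i-\delta$, and put $\eta_0=\sqrt q\,4^{-q}$. For Part 1 take $\delta=0$ and $\eta=\eta_0$. For Part 2 take $\delta=1/(20q)$ and $\eta=q^{-3}$.

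**Step 1: A Cycle.** For $1\le j\le q$, let $\omega_j=2\pi/2^j$ and $r_j=1/(2\sin(\omega_j/2))$, so that $2^j/(2\pi)\le r_j\le2^j/4$. Define the $2^q$-periodic sequences
$$y_k=(\alpha r_je^{\mathrm i\omega_jk})_j,\qquad v_k=(\mathrm ie^{\mathrm i\omega_j(k+1/2)})_j,\qquad w_k=y_k+v_k.$$
Then $y_{k+1}=y_k+\alpha v_k=(1-\alpha)y_k+\alpha w_k$ and $|y_k|^2\le1/4800$. The quantity $F(n)=\langle w_{k+n},\Theta y_k\rangle$ does not depend on $k$, and
$$F(n)=\alpha\sum_jr_j\cos\big(\omega_j(n+\tfrac12)\big)+\langle y_{k+n},\Theta y_k\rangle-\delta\langle v_{k+n},y_k\rangle.$$
We claim that
$$F(0)\ge\tfrac1{400},\qquad F(0)-F(n)\ge\tfrac{\alpha|n|}{300}\quad\text{for }-2^{q-1}\le n<2^{q-1}.\tag{13}$$

Put $\gamma=\alpha\sum_jr_j\cos(\omega_j/2)$. Its terms are nonnegative and the last is at least $1/300$. Direct computation gives
$$F(0)=\gamma+\tfrac12\delta\alpha q-\delta|y_k|^2,\qquad F(0)-F(-1)=\alpha\gamma+\delta\alpha q(1-\tfrac\alpha2).$$
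This proves the first claim and the case $n=-1$.

For $n\notin\{0,-1\}$, put $n'=\max(n,-1-n)$. Every cosine in $F(n)$ is at most its value at $n=0$. For the index $j$ with $2^{j-2}\le n'<2^{j-1}$ it is nonpositive. So the first term of $F$ drops by at least $\alpha r_j/\sqrt2\ge\alpha|n|/5$. Each complex coordinate of $y_{k\pm n}-y_k$ has modulus at most $\alpha|n|$. Hence the second term changes by at most $2\alpha^2|n|\sum_jr_j\le\alpha|n|/20$. The third changes by $\delta|\langle v_k,y_{k-n}-y_k\rangle|\le\alpha|n|/20$. This proves (13).

**Step 2: The Game.** The actions at the initial state are the pairs $(k,z)$ with $0\le k<2^q$, $z\in4^{-q}\mathbb Z^{2q}$ and $|z-w_k|\le\eta$. Such an action has individual reward $-\langle z-w_k,\Theta y_k\rangle$. One further action, the initial policy, has reward $0$ and a grid vector $z$ within $\eta_0$ of $y_0$.

An action with vector $z$ leads to the state $(a,\pm)$, $1\le a\le2q$, with probability $(2\pm z_a)/(8q)$. The population's mean vector $y$ is then given by $y_a=4q(\mu_1(a,+)-\mu_1(a,-))$. State $(a,\pm)$ pays $\pm4q(\Theta y)_a$, so the expected interaction reward is $\langle z,\Theta y\rangle$. The game is monotone because $\langle e,\Theta e\rangle=-\delta|e|^2$ for all $e$, and it is zero-sum when $\delta=0$. Action $(k,z)$ earns
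$$\langle w_k,\Theta y\rangle+\langle z-w_k,\Theta(y-y_k)\rangle.$$

Suppose $y=y_k+e$ with $|e|\le\alpha/q$. An action with index $k+n$ then earns
$$F(n)+O(\alpha/\sqrt q)+O(\eta\sqrt q\,\alpha|n|).$$
The initial action earns at most $1/2000$. By (13), for large $q$ every best response has index $k$ and maximizes $\langle u,\Theta e\rangle$, where $u=z-w_k$. The population's average payoff is at most $2\eta$, so $\mathcal E\ge1/500$.

All payoffs are $O(q)$. After rescaling, it therefore suffices to show that $|e|\le\alpha/q$ persists.

**Step 3: Stability.** The error evolves as $e'=(1-\alpha)e+\alpha u+\xi$, where $\xi$ is the finite-agent noise. In Part 1, $\xi=0$ and $|u|\le\eta_0$. Hence $|e|\le\eta_0\le\alpha/q$ forever.

In Part 2, let $\hat e=\Theta e/|\Theta e|$ for $e\ne0$. The grid is $\eta_0$-dense, so $\langle u,\hat e\rangle\ge\eta-2\eta_0$ and $|u-\eta\hat e|^2\le4\eta\eta_0$. It follows that $\langle u,e\rangle\le-\eta\delta|e|/2$ for large $q$. If $|e|\ge\alpha/(2q)$, then
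$$|(1-\alpha)e+\alpha u|^2\le|e|^2-(1-\alpha)\alpha\eta\delta|e|+\alpha^2\eta^2\le(|e|-\alpha\eta\delta/4)^2.$$
If $|e|<\alpha/(2q)$, then $|(1-\alpha)e+\alpha u|\le\alpha/(2q)+\alpha\eta$. In both cases $|e'|\le\alpha/q$, provided that $|\xi|\le\alpha\eta\delta/4=\alpha/(80q^4)$.

Given the past, each real coordinate of $N\xi$ is a sum of independent centred variables bounded by $4$, with total variance at most $16\alpha N$. By Bernstein's inequality, the condition on $\xi$ fails with probability at most $4q\exp(-c\alpha Nq^{-9})\le4qe^{-cq^3}$. A union bound over $2^{q^2}$ rounds finishes the proof. ∎

### A.6 Proof of Convergence of Sampled MFP (Theorem 4)

**Step 1: Drift.** Let $\varphi_i(\mu)=c^i+\langle z^i-\mu,f(\mu)\rangle$ and $\Phi=\max_i\varphi_i$, so that $\mathcal E(\sigma)=\Phi(\mu^\sigma)-c^\sigma$. Choose $\beta\le C_f$ so that each $\varphi_i+\beta|\cdot|^2$ is convex on the set of flows. Extend their maximum to a convex $C_f$-Lipschitz function $\bar\Phi$ on $\mathbb R^d$ by taking the supremum of tangent planes.

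In this proof, put $g(X)=N\bar\Phi(X/N)$. Fix subgradients $\nabla g$, using the one given by the selected best response when $X/N$ is a flow. Let $R_X(v)=g(X+v)-g(X)-\langle\nabla g(X),v\rangle$.

Condition on $\sigma_k=\sigma$, and write $\mu=\mu^\sigma$ and $b=b_k$. Let $X$ be the sum of $N$ flows drawn from $\sigma$ independently of $b$, and let $\tilde b$ be the best response to $X/N$. Define $U(\sigma)=\mathbb E\Phi(X/N)-c^\sigma$. Then $|U-\mathcal E|\le C_f/\sqrt N$.

Replace each summand of $X$ by $z^b$ independently with probability $1/N$. This produces a sample sum $X+v$ for $\sigma_{k+1}$. The number $B$ of replacements has $\mathbb EB^2\le2$, and $\mathbb E[v\mid X,b]=z^b-X/N$. Therefore
$$N\big(\mathbb EU(\sigma_{k+1})-U(\sigma)\big)\le\mathbb ER_X(v)+\mathbb E\big[\langle\nabla\varphi_{\tilde b}(X/N),z^b-X/N\rangle-c^b+c^\sigma\big].$$
Replacing $X/N$ by $\mu$ costs at most $C_f/\sqrt N$ and turns the last expectation into
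$$\mathbb E\langle z^{\tilde b}-\mu,Df(\mu)(z^b-\mu)\rangle-\mathbb E[\varphi_b(\mu)-c^\sigma].$$
Since $b$ and $\tilde b$ are i.i.d., monotonicity makes the first term nonpositive. The second expectation is at least $U(\sigma)-C_f/\sqrt N$.

Put $w_s=(1-\frac1N)^{k-1-s}$, and let $G_s$ denote $R_X(v)$ in round $s$. Iterating gives
$$\mathbb E\,\mathcal E(\sigma_k)\le\frac{C_f}{\sqrt N}+\frac1N\sum_{s<k}w_s\,\mathbb EG_s.\tag{14}$$

**Step 2: The Bound in $d$.** We may assume $d^4\le N$. Let $P$ be the law of a flow drawn from $\sigma_s$. For fresh samples, convexity and exchangeability give
$$\mathbb E[g(X+S_j)-g(X+S_{j-1})]\le\frac{\mathbb E\langle\nabla g(X+S_j),X+S_j-N\mu\rangle}{N+j}\le\frac{C_f}{\sqrt N}.$$
So $\mathbb ER_X(S_m)\le C_fm/\sqrt N$.

Apply Lemma 3 with $\nu=\nu_0+NP$ to the $2B$ flows in $v$, and then Lemma 2 with $t=2B$. Since $N\int\ell_\nu\,dP\le d$,
$$\mathbb EG_s\le C_f\Big(\frac L{\sqrt N}+\frac{N\,\mathbb E\ell_\nu(z^{b_s})+d}L\Big).$$
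In each round, $\log\det\Sigma_\nu$ increases by at least $\ell_\nu(z^{b_s})/2-2d/N$. It stays in an interval of length $d\log(N+1)$. Summation by parts gives $\sum_sw_s\mathbb E\ell_\nu(z^{b_s})\le Cd\log N$. Since $\sum_sw_s\le N$, the choice $L=\lceil N^{1/4}\sqrt{\log N}\rceil$ in (14) proves the first bound.

**Step 3: The Bound in $K$.** Let $n$ be multinomial with $N'$ draws from $\sigma$. For $\sigma_i>0$, the law of $n+e_i$ has density $y\mapsto y_i/((N'+1)\sigma_i)$ with respect to the multinomial law with $N'+1$ draws. So for $N'\ge N/2$, the total variation distance between $n+e_i$ and $n+e_j$ is at most $C(a_i+a_j)$, where $a_i=(1+N\sigma_i)^{-1/2}$.

Use $R_X(v)\le\langle\nabla g(X+v)-\nabla g(X),v\rangle$. Condition on $b$ and the replaced draws, and apply the total variation bound $B$ times. The event $B>N/2$ contributes at most $C_f/N$, and $\sum_i\sigma_ia_i\le\sqrt{K/N}$. Hence
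$$\mathbb EG_s\le C_f\big(\mathbb Ea_{b_s}+\sqrt{K/N}\big).$$
In each round, $\sum_i\log(1+N\sigma_i)$ increases by at least $a_{b_s}^2/2-2K/N$. As in Step 2, this gives $\sum_sw_s\mathbb Ea_{b_s}^2\le CK\log N$. Cauchy–Schwarz in (14) proves the second bound. ∎
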